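\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\T}{\mathcal T}
\newcommand{\I}{\mathfrak I}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}\quad}
\title{Bayesian Fixed-Confidence Best-Arm Identification with Shortlists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study Bayesian fixed-confidence best-arm identification when the learner may return a shortlist of $m$ arms that must contain the best one. For Gaussian priors and rewards, a single recommendation with error probability $\delta$ is known to cost $\Theta(1/\delta)$ samples. We show that a pair costs $(4\kappa_2+o(1))\log^2(1/\delta)$, where $\kappa_2$ is the prior density of three-way ties for first place. Longer lists cost an explicit multiple of $\log(1/\delta)$. These results follow from one formula. With abstention budget $\alpha$, the optimal cost is $\int_{\alpha+\delta}^1h_a\log(a/\delta)\,\dd a$, where $h_a$ is the upper $a$-quantile of the characteristic time. The formula gives the right order for every polyhedral identification task. It also gives the exact leading constant, except when $\alpha=O(\delta)$ and the cost is polynomial in $1/\delta$. Finally, we determine how many batches are needed to attain the optimal order. The answer is not monotone in the list size: to first order, it is $\log(1/\delta)/\log\log(1/\delta)$ for pairs and $\log\log(1/\delta)/|\log(m/2)|$ for every other $m$.
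\end{abstract}

\section{Introduction}

In fixed-confidence best-arm identification (FC-BAI), a learner samples noisy arms until it can name the one with the largest mean at a given error level $\delta$ \citep{GK16}. Suppose that the means have a Gaussian prior, and that cost and error are both averaged over it. Near-ties between the two leading arms then force a cost of order $1/\delta$ \citep{JKY24,HHTb}. \citet{HHTb} showed that permission to abstain with a fixed probability $\alpha$ lowers the cost to order $\log(1/\delta)$.

An abstention tells the user nothing about the arms. Its usual cause, however, is a near-tie between two particular arms, and a follow-up study needs to know which two. We therefore ask: \emph{what does it cost to replace ``I do not know'' by ``it is one of these two''?} A pair disposes of two-way ties but not of three-way ties. These turn out to be just frequent enough that the cost is spread over all scales of the gap.

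\paragraph{Contributions.}
Write $L:=\log(1/\delta)$. For Gaussian rewards, we prove the following.
\begin{enumerate}[leftmargin=*]
\item \textbf{The Exact Cost of a Shortlist.}
A pair costs $(4\kappa_2+o(1))L^2$ samples, and we also find the constant for each longer list. Requiring an abstaining learner to name a pair adds exactly this amount, to first order. The requirement is asymptotically free if and only if $\alpha L\to0$.
\item \textbf{One Formula for Many Tasks and All Budgets.}
A single integral of the quantiles of the characteristic time describes the optimal cost. It covers tasks with several correct answers, correlated Gaussian priors, and priors with power-law densities at ties. For ordinary BAI it reproduces both the rate and the two sharp constants of \citet{HHTb}.
\item \textbf{The Number of Batches.}
We find the order of the optimal cost for each fixed number of batches, and the sharp threshold at which batching stops affecting that order. Pairs need exponentially more batches than either single arms or triples.
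\end{enumerate}

\subsection{Related Work}

\paragraph{Bayesian FC-BAI.}
\citet{JKY24} introduced the prior-averaged criterion. Abstention was added by \citet{HHTa} for fixed budget and by \citet{HHTb} for fixed confidence. Our algorithm modifies \textsc{Screen-and-Confirm} from the latter paper and keeps its terminal coin.

The closest other work is \citet{RP26}. They study single recommendations under priors with $P(\text{gap}\le x)\asymp x^c$, and obtain the orders $\delta^{1-2/c}$, $L^2$ and $L$ for $c<2$, $c=2$ and $c>2$. These three rates are thus already known for single recommendations, even for exponential-family rewards. Their bounds match only up to constants, and their lower bound swaps the two best arms, which leaves a shortlist containing both of them correct. We treat multiple correct answers, abstention and batch limits. For Gaussian rewards, we also obtain the exact constants for their power-law priors when $c\ge2$.

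\paragraph{Sequential Testing.}
The scalar Bayes problem without an indifference zone was studied by \citet{BY72} and \citet{Lai97}. Confidence requirements that decrease over time are classical there. A squared logarithm also arises, from a similar sum over scales, in the Bayes regret of bandits \citep{Lai87}.

\paragraph{Lists and Multiple Correct Answers.}
Selecting a subset that contains the best population goes back at least to \citet{Gupta65} and \citet{DS68}. In coding theory, \citet{Forney68} treats lists alongside erasures. \citet{DK19} identified the frequentist characteristic time for multiple correct answers. Our lower bound adapts their minimax mixture of alternatives to a prior-averaged error constraint.

\paragraph{Batches.}
\citet{Jin23} and \citet{TD25} study the number of batches at a fixed instance. Grids like the ones we use for a fixed number of batches appear in batched regret minimization \citep{PRCS16}.

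\section{Problem Formulation and Preliminaries}

\subsection{Tasks and Bayesian Risk Constraints}

The mean vector $\mu\in\R^K$ is drawn from a known prior $P_\nu$. Given $\mu$, each pull of arm $i$ returns an independent $\mathcal N(\mu_i,1)$ reward. A \emph{task} consists of a finite answer set $\mathcal S$ and, for each $s\in\mathcal S$, a nonempty closed set $W_s\subseteq\R^K$ on which $s$ counts as wrong.

A policy pulls arm $A_t$ at round $t$ and observes $X_t$. Its filtration $(\mathcal F_t)$ includes an independent random seed. At an almost surely finite stopping time $\tau$, it outputs $D\in\mathcal S\cup\{?\}$. We write $\Pp_\mu$ for its law at $\mu$ and $\Pp_\nu$ for the joint law with $\mu\sim P_\nu$. The policy is \emph{$(\delta,\alpha)$-feasible} if
\[
\Pp_\nu(D\in\mathcal S,\ \mu\in W_D)\le\delta,\qquad \Pp_\nu(D=?)\le\alpha .
\]
Let $\T^\star(\delta,\alpha)$ be the infimum of $\E_\nu[\tau]$ over feasible policies.

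Order the means as $\mu_{(1)}\ge\dots\ge\mu_{(K)}$ and set $\Gamma_m:=\mu_{(1)}-\mu_{(m+1)}$. Our general results hold in each of the following models. Each has a \emph{tie exponent} $c>0$.

\paragraph{Model I: Polyhedral Tasks.}
The prior is any nondegenerate Gaussian. Each $W_s$ is a finite union of closed convex polyhedral cones with nonempty interior. The set $Z:=\bigcap_sW_s$ has dimension $K-c$, with $c\ge1$.

Our main example is the \emph{$m$-shortlist task}, for $1\le m<K$. Its answers are the sets $S\subset[K]$ of size $m$, and
\[
W_S:=\bigcup_{j\notin S}\{\lambda:\lambda_j\ge\lambda_i\text{ for all }i\in S\}.
\]
Here $Z$ is the set on which at least $m+1$ arms tie for first place, so $c=m$. More generally, Model I contains every task whose correct answers depend only on the ranking of the arms, provided that each ranking has a correct answer and no answer is always correct.

\paragraph{Model II: Power-Law Priors.}
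The prior has density $\Gamma_1(\mu)^{c-1}f(\mu)$ on a cube $\Theta=[u,v]^K$, where $c>0$ is real and $f$ is continuous and positive on $\Theta$. The task is BAI, with $W_s:=\{\lambda\in\Theta:\max_{j\ne s}\lambda_j\ge\lambda_s\}$. This family comes from \citet{RP26}.

\paragraph{Conventions.}
Fix $\alpha_0\in(0,1)$. Budgets satisfy $\delta>0$, $\alpha\ge0$ and $\eps:=\alpha+\delta\le\alpha_0$. Constants $C$ may change from line to line and depend only on the task, the prior and $\alpha_0$. Constants $C_\eta$ may also depend on an accuracy parameter $\eta$, and $o_\eta(1)$ tends to zero with $\eta$, uniformly in the budgets. We write $\sim$ when a ratio tends to one and $\asymp$ when it stays between positive constants. The Euclidean norm is $|\cdot|$, and $B(x,r)$ is a closed $\ell_\infty$ ball. For a nonnegative vector $w$, put $\|x\|_w^2:=\sum_iw_ix_i^2$.

\subsection{The Margin and Its Prior Distribution}

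Let $\Delta_K$ be the probability simplex. Define the \emph{margin} and the \emph{characteristic time} by
\begin{equation}\label{eq:g}
g(\mu):=\max_{s\in\mathcal S}\max_{w\in\Delta_K}\inf_{\lambda\in W_s}\|\mu-\lambda\|_w,\qquad H(\mu):=\frac{2}{g(\mu)^2}.
\end{equation}
This $H$ is the characteristic time of \citet{DK19}. The inner infimum, and hence $g$, is $1$-Lipschitz in $\mu$ for $\|\cdot\|_\infty$. Put $G(x):=P_\nu(g\le x)$.

\begin{lemma}[Prior Geometry]\label{lem:geom}
Both models have the following properties.
\begin{enumerate}[label=(P\arabic*)]
\item $G(x)\le Cx^c$ for all $x>0$, and $G(x)\ge x^c/C$ for $0<x\le1$.
\item $\sup_{x>0}G((1+\eta)x)/G(x)\to1$ as $\eta\downarrow0$.
\item $\sup_{x>0}P_\nu(\|\mu\|_\infty>\varrho\mid g\le x)\to0$ as $\varrho\to\infty$. Moreover, for each $\varrho$ there is $C_\varrho$ such that, for all $s$, all $\lambda\in W_s\cap B(0,\varrho)$ and all $0<x\le\varrho$,
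\[
0<P_\nu(B(\lambda,2x))\le C_\varrho P_\nu(W_s\cap B(\lambda,x)).
\]
\item For all small $r$ there is a Borel set $U_r\subseteq\{g\le r\}$ with $P_\nu(U_r)\ge r^c/C$ such that, for every policy and every $t$,
\[
\Pp_\nu(\mu\in U_r\mid\mathcal F_t)\le Cr^c(1+t)^{c/2}.
\]
\end{enumerate}
\end{lemma}

Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:batch} use the models only through this lemma. By (P1) and (P2), $G$ is continuous and $G(0)=0$. For $a\in(0,1)$, set $r_a:=\inf\{x:G(x)\ge a\}$, so that $G(r_a)=a$. Then $h_a:=2/r_a^2$ is the upper $a$-quantile of $H$. Define
\begin{equation}\label{eq:I}
V_\nu(\eps):=\int_\eps^1h_a\,\dd a,\qquad
\I=\I(\delta,\alpha):=\int_{\alpha+\delta}^1h_a\log\frac a\delta\,\dd a .
\end{equation}
The first quantity is the trimmed expectation of \citet{HHTb}. The second charges an instance at hardness quantile $a$ for error level $\delta/a$.

For explicit shortlist constants we use the prior of \citet{HHTb}. The means are independent $\mathcal N(\nu_i,\sigma_0^2)$ variables, with densities $f_i$ and distribution functions $F_i$. The \emph{density of $(m+1)$-way ties} is
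\[
\kappa_m:=(m+1)\sum_{I\subseteq[K],\,|I|=m+1}\int_\R\prod_{i\in I}f_i(y)\prod_{k\notin I}F_k(y)\,\dd y .
\]
In particular, $\kappa_1$ is their $\kappa_\nu$.

\begin{lemma}[Characteristic Time of a Shortlist]\label{lem:list}
At an instance with distinct means, the characteristic time $H_m$ of the $m$-shortlist task equals the BAI characteristic time of $(\mu_{(1)},\mu_{(m+1)},\dots,\mu_{(K)})$. Consequently,
\begin{equation}\label{eq:sandwich}
8\Gamma_m^{-2}\le H_m\le8\sum_{j=m}^{K-1}\Gamma_j^{-2}.
\end{equation}
Under the independent Gaussian prior, with $c=m$ and $\kappa=\kappa_m$,
\begin{equation}\label{eq:ha}
h_a\sim8(\kappa/a)^{2/c}\qquad(a\downarrow0).
\end{equation}
In Model II, $H=H_1$ on $\Theta$, the limit $\kappa:=\lim_{x\downarrow0}P_\nu(\Gamma_1\le x)/x^c$ exists in $(0,\infty)$, and \eqref{eq:ha} holds.
\end{lemma}

Appendix~\ref{app:geom} proves both lemmas.

\section{Algorithm and Upper Bounds}

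\subsection{\textsc{Repeated Screen-and-Confirm}}

We make two changes to \textsc{Screen-and-Confirm}, besides allowing general answers. The confirmation level now depends on the stage, which is needed for the exact constant when $c=2$. Also, a failed confirmation leads to the next stage, so screening only needs constant confidence.

\paragraph{Calibration.}
Fix $\eta\in(0,1/10]$ and put $\bar d:=\max\{1,r_{\alpha_0}\}$. Choose a sequence with
\[
e_0:=\frac{r_{(1-\sqrt\eta)\eps}}{1+\eta},\qquad e_{k+1}\ge2e_k\ \text{ whenever }e_k\le\bar d,
\]
ending at its first term above $\bar d$. List the other terms as $d_1>\dots>d_J=e_0$, and set $d_0:=2\bar d$. Thus $2e_k\le d_{j-1}\le2e_{k+1}$ when $d_j=e_k$. Choose \emph{failure allowances} $q_j$ and define \emph{error allowances} $p_j$ by
\begin{equation}\label{eq:pq}
0<q_j\le\eta\Big(\frac{d_j}{d_{j-1}}\Big)^c,\qquad
p_j:=\eta^2\,\frac\delta\eps\Big(\frac{d_J}{d_{j-1}}\Big)^{c+\eta}.
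\end{equation}
The \emph{dyadic calibration} is $e_k=2^ke_0$ and $q_j=\eta4^{-c}$.

Let $\chi(p):=\sqrt K+\sqrt{2\log(1/p)}$. By Gaussian concentration, a standard normal vector $\xi\in\R^K$ satisfies $\Pp(|\xi|\ge\chi(p))\le p$. Put $\beta_j:=(\chi(p_j)+\chi(q_j))^2$. The stages run from $j=1$ to $J$, always with fresh samples.

\paragraph{Screening Phase.}
Pull each arm $n_j:=\lceil\chi(q_j)^2/(\eta d_j)^2\rceil$ times, obtaining the empirical mean vector $\widehat\mu$. If $g(\widehat\mu)<d_j$, go to the next stage.

\paragraph{Confirmation Phase.}
Otherwise, let $(s,w)$ be a measurably chosen maximizer in \eqref{eq:g} at $\widehat\mu$. Set
\[
n:=\frac{\beta_j}{(1-\eta)^2g(\widehat\mu)^2},\qquad M_i:=\lfloor nw_i\rfloor+1 .
\]
Pull arm $i$ exactly $M_i$ times, obtaining the mean vector $\overline Y$. If $\inf_{\lambda\in W_s}\|\overline Y-\lambda\|_M\ge\chi(p_j)$, return $s$. Otherwise go to the next stage.

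\paragraph{Terminal Decision.}
If no stage returns an answer, output an arbitrary answer with probability $\delta/\eps$, and abstain with the remaining probability.

\subsection{Feasibility and Expected Cost}

\begin{theorem}[Guarantees for \textsc{Repeated Screen-and-Confirm}]\label{thm:upper}
There is $\eta_0>0$, independent of the budgets, such that the following hold for $\eta\le\eta_0$.
\begin{enumerate}[label=(\roman*)]
\item (\textbf{Feasibility}) Every calibration above gives a $(\delta,\alpha)$-feasible policy.
\item (\textbf{Expected cost}) The dyadic calibration satisfies
$\E_\nu[\tau]\le(1+o_\eta(1))\,\I(\delta,\alpha)+C_\eta V_\nu(\eps)$.
\end{enumerate}
\end{theorem}

\emph{Proof Sketch.} Stage $j$ is reached with probability $O(d_{j-1}^c)$. It can therefore afford a conditional error of about $\delta/d_{j-1}^c$. An instance at quantile $a$ is confirmed when $d_j^c\asymp a$, at a cost of about $h_a\log(a/\delta)$. Screening contributes $C_\eta V_\nu(\eps)$. The details are in Appendix~\ref{app:upper}.

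\section{Lower Bounds}

We bound each quantile of the stopping time separately, and then integrate.

\begin{theorem}[Impossibility]\label{thm:lower}
For every sufficiently small $\eta>0$ there is $C_\eta$ such that every $(\delta,\alpha)$-feasible policy satisfies the following.
\begin{enumerate}[label=(\roman*)]
\item (\textbf{Quantile bound}) For $0<a\le1-\eta$ and $t_a:=h_a[(1-\eta)\log(a/\delta)-C_\eta]$,
\begin{equation}\label{eq:quant}
\Pp_\nu\big(g(\mu)\le r_a,\ D\ne?,\ \tau\le t_a\big)\le\eta a .
\end{equation}
\item (\textbf{Expected cost}) $\E_\nu[\tau]\ge(1-C\eta)\,\I(\delta,\alpha)-C_\eta V_\nu(\eps)$.
\end{enumerate}
\end{theorem}

\emph{Proof Sketch.} Given an instance with margin at most $r_a$ and an answer, we build a mixture of nearby instances at which that answer is wrong. No sampling rule separates the instance from this mixture quickly. Averaged over $\{g\le r_a\}$, the mixtures have density $O(1/a)$ with respect to the prior, so their error probability is $O(\delta/a)$. Appendix~\ref{app:lower} gives the proof.

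\begin{corollary}[The Optimal Cost]\label{cor:main}
Along every path with $\delta\downarrow0$, we have $\T^\star(\delta,\alpha)\asymp\I(\delta,\alpha)$. If $c\ge2$ or $\alpha/\delta\to\infty$, then
\[
\T^\star(\delta,\alpha)\sim\int_{\alpha+\delta}^1h_a\log\frac a\delta\,\dd a .
\]
In particular, $\T^\star(\delta,\alpha)\sim V_\nu(\alpha)L$ for fixed $\alpha>0$. In the settings of \eqref{eq:ha}, as $\alpha+\delta\downarrow0$,
\[
\T^\star(\delta,\alpha)\sim
\begin{cases}
\dfrac{8c}{2-c}\,\kappa^{2/c}\alpha^{1-2/c}\log\dfrac\alpha\delta,&c<2\text{ and }\alpha/\delta\to\infty,\\[2ex]
4\kappa\Big[\log^2\dfrac1\delta-\log^2\dfrac{\alpha+\delta}\delta\Big],&c=2,\\[2ex]
\E_\nu[H]\log\dfrac1\delta,&c>2.
\end{cases}
\]
\end{corollary}

Write $\T_m^\star$ for the optimal cost of the $m$-shortlist task under the independent Gaussian prior.

\smallskip\noindent$\bullet$ \textbf{Single arms.}
For $m=1$, the integral is asymptotic to $8\kappa_1^2[1+\log(\eps/\delta)]/\eps$ as $\eps\downarrow0$. This recovers the rate of \citet{HHTb}, together with their constant $8\kappa_\nu^2$.

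\smallskip\noindent$\bullet$ \textbf{Pairs and longer lists.}
We obtain $\T_2^\star(\delta,0)\sim4\kappa_2L^2$. For three arms with standard normal priors, the constant is $2\sqrt3/\pi$. An abstention budget $\alpha=\delta^p$, with $0<p<1$, multiplies the cost by $p(2-p)$. For $m\ge3$ the cost is asymptotic to $\E_\nu[H_m]L$, and vanishing abstention gives no first-order gain.

\smallskip\noindent$\bullet$ \textbf{Power-law priors.}
The critical example of \citet{RP26} has density $3|\mu_1-\mu_2|$ on $[0,1]^2$, so $c=2$ and $\kappa=3$. Their lower bound is asymptotic to $3L^2$. The optimal cost is asymptotic to $12L^2$.

\smallskip
We can now answer the opening question. Let $K\ge3$, and consider policies that output either one arm or two. The output must contain the best arm with probability at least $1-\delta$, and it may be a pair with probability at most $\alpha$. Denote the optimal cost by $\T^{\mathrm{pair}}(\delta,\alpha)$.

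\begin{corollary}[Informative Abstention]\label{cor:pair}
Along every path with $\delta\downarrow0$,
\[
\T^{\mathrm{pair}}(\delta,\alpha)\sim\T_1^\star(\delta,\alpha)+4\kappa_2\log^2(1/\delta).
\]
Hence $\T^{\mathrm{pair}}\sim\T_1^\star$ if and only if $\alpha\log(1/\delta)\to0$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

\section{The Number of Batches}

In this section $\alpha=0$. An \emph{$R$-batch policy} has stopping times $0=T_0\le\dots\le T_R=\tau$ such that $T_k$, and the arms pulled during $(T_{k-1},T_k]$, are determined by $\mathcal F_{T_{k-1}}$. Batch sizes may thus depend on the data. Let $\T^{(R)}(\delta)$ be the optimal cost among feasible $R$-batch policies. Define
\[
\gamma_R:=\Big[\sum_{k=1}^R(c/2)^k\Big]^{-1},\qquad
R^\star(\delta):=\begin{cases}\log L\,/\,|\log(c/2)|,&c\ne2,\\ L/\log L,&c=2.\end{cases}
\]

\begin{theorem}[Batch Complexity]\label{thm:batch}
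Fix $\theta\in(0,1)$ and let $\delta\downarrow0$.
\begin{enumerate}[label=(\roman*)]
\item (\textbf{Fixed number of batches}) For each fixed $R\ge1$, $\T^{(R)}(\delta)\asymp\delta^{-\gamma_R}$.
\item (\textbf{Below the threshold}) If $R\le(1-\theta)R^\star(\delta)$, then $\T^{(R)}(\delta)/\T^\star(\delta,0)\to\infty$.
\item (\textbf{Above the threshold}) If $R\ge(1+\theta)R^\star(\delta)$, this ratio stays bounded. When $c\ge2$, it tends to one.
\end{enumerate}
\end{theorem}

With one, two and three batches, ordinary BAI under a Gaussian prior costs order $\delta^{-2}$, $\delta^{-4/3}$ and $\delta^{-8/7}$. A pair costs order $\delta^{-1}$, $\delta^{-1/2}$ and $\delta^{-1/3}$.

\emph{Proof Sketch.} After $x$ samples, a prior fraction of order $x^{-c/2}$ is unresolved. A schedule $x_1\le\dots\le x_R$ therefore costs about $\sum_k(x_k-x_{k-1})x_{k-1}^{-c/2}$, and it must reach $\delta^{-2/c}$. For $c\ne2$, the optimal cost comes from one end of the range of scales, so the rest can be crossed in doubly exponential steps. For $c=2$ no part of the range is cheap. Appendix~\ref{app:batch} makes this precise.

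\section{Conclusion}

The quantiles of the characteristic time determine the Bayesian cost of shortlists, of abstention, and of their combination. Under Gaussian priors, pairs are the critical case for both samples and batches. When $c<2$ and $\alpha=O(\delta)$, our formula gives only the order of the cost. We have also kept $K$ fixed and the rewards Gaussian.

\section*{AI Disclosure}
This manuscript, including its proofs, was written by Claude, an AI system made by Anthropic.

\appendix

\section{Prior Distribution of the Margin}\label{app:geom}

\subsection{Proof of Lemma~\ref{lem:list}}

\step{Step 1: The Characteristic Time.}
Relabel the arms so that $\mu_1>\dots>\mu_K$. Fix a list $S$ and weights $w$, and put $w_S:=\sum_{i\in S}w_i$. For $j\notin S$ and $x\in[\mu_j,\mu_1]$, change coordinate $j$ to $x$ and each coordinate $i\in S$ to $\min\{\mu_i,x\}$. The resulting $\lambda$ lies in $W_S$, and
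$\|\mu-\lambda\|_w^2\le w_j(x-\mu_j)^2+w_S(\mu_1-x)^2$.
Minimizing over $x$ and $j$ gives, with $0/0:=0$,
\[
\inf_{\lambda\in W_S}\|\mu-\lambda\|_w^2\le\min_{j\notin S}\frac{w_Sw_j}{w_S+w_j}(\mu_1-\mu_j)^2 .
\]
The $k$th smallest index outside $S$ is at most $m+k$. Hence
\[
g(\mu)^2\le\max_v\min_{j>m}\frac{v_1v_j}{v_1+v_j}(\mu_1-\mu_j)^2,
\]
where $v$ ranges over probability vectors on $\{1,m+1,\dots,K\}$. Equality follows by taking $S=[m]$ and $w=v$, since every $\lambda\in W_{[m]}$ has $\lambda_j\ge\lambda_1$ for some $j>m$. This proves the first claim. If $\mu\in\Theta$, the alternatives constructed above lie in $\Theta$, so $H=H_1$ in Model II.

The lower bound in \eqref{eq:sandwich} follows from $v_1v_j/(v_1+v_j)\le1/4$. For the upper bound, take $v_1=1/2$ and $v_j\propto(\mu_1-\mu_j)^{-2}$ for $j>m$, and use $v_1v_j/(v_1+v_j)\ge v_j/2$.

\step{Step 2: Small Gaps.}
Under the independent prior, sum over the set $I$ of the top $m+1$ arms and over the best arm $i$:
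\[
P_\nu(\Gamma_m\le x)=\sum_I\sum_{i\in I}\int_\R f_i(y)\int_{[0,x]^m}\prod_{j\in I\setminus\{i\}}f_j(y-u_j)\prod_{k\notin I}F_k\big(y-\max_ju_j\big)\,\dd u\,\dd y .
\]
By dominated convergence, this is asymptotic to $\kappa_mx^m$.

In Model II, sum over the ordered top two arms and use their gap $y$ as a coordinate. Then $\Gamma_1$ has density $y^{c-1}\phi(y)$, where $\phi$ is continuous and positive at zero. Confining a third mean to an interval of length $x$ also gives $P_\nu(\Gamma_2\le x)\le Cx^{c+1}$.

\step{Step 3: The Quantiles.}
Set $m=1$ in Model II, and put $\Gamma_K:=\infty$. In both settings, $P_\nu(\Gamma_m\le x)\sim\kappa x^c$ and $P_\nu(\Gamma_{m+1}\le x)=O(x^{c+1})$. For $\theta\in(0,1)$, \eqref{eq:sandwich} gives
\[
\{\Gamma_m^2<8/t\}\subseteq\{H>t\}\subseteq\Big\{\Gamma_m^2<\frac8{(1-\theta)t}\Big\}\cup\Big\{\Gamma_{m+1}^2<\frac{8K}{\theta t}\Big\}.
\]
Let $t\to\infty$ and then $\theta\downarrow0$. We obtain $P_\nu(H>t)\sim\kappa(8/t)^{c/2}$, which yields \eqref{eq:ha}.\qed

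\subsection{Proof of Lemma~\ref{lem:geom} in Model I}

\step{Step 1: The Margin Is Comparable to the Distance from $Z$.}
Here distances are in $\ell_\infty$. Since $Z\subseteq W_s$, we have $g(\mu)\le\dist(\mu,Z)$. Conversely, uniform weights show that $\dist(\mu,W_s)\le\sqrt K\,g(\mu)$ for every $s$. Choose a nearest cone $\mathcal C_s$ in each $W_s$. The bound of \citet{Hoffman52} says that finitely many polyhedra with a common point satisfy
$\dist(\mu,\bigcap_s\mathcal C_s)\le C\max_s\dist(\mu,\mathcal C_s)$ for all $\mu$.
Our cones contain the origin, their intersection lies in $Z$, and there are finitely many choices. Thus $\dist(\mu,Z)\le Cg(\mu)$.

The set $Z$ lies in finitely many subspaces of codimension $c$. Hence there are finitely many orthogonal projections $\Pi$ of rank $c$ such that
\begin{equation}\label{eq:tube}
\{g\le x\}\subseteq\bigcup_\Pi\{|\Pi\mu|\le Cx\}.
\end{equation}

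\step{Step 2: Properties (P1)--(P3).}
For $x\le1$, the $x$-neighborhood of a fixed compact $(K-c)$-dimensional piece of $Z$ has prior mass at least $x^c/C$. With \eqref{eq:tube}, this gives (P1). It also shows that every function $\psi(\mu)=C'e^{-|\mu|^2/C'}$ satisfies
\begin{equation}\label{eq:envelope}
\int_{\{g\le x\}}\psi\le C\min\{x^c,1\}\le CG(x)\qquad(x>0).
\end{equation}
Let $p$ be the prior density. Since $g$ is positively homogeneous,
\[
G((1+\eta)x)=\int_{\{g\le x\}}(1+\eta)^Kp((1+\eta)\mu)\,\dd\mu .
\]
For a suitable $\psi$ and all $\eta\le1$, the integrand is within $\eta\psi$ of $p$. So \eqref{eq:envelope} gives (P2). Similarly, $p\ind\{\|\mu\|_\infty>\varrho\}\le\psi/\varrho$ gives the first part of (P3).

If $\lambda$ belongs to a cone $\mathcal C\subseteq W_s$, then $W_s\cap B(\lambda,x)$ contains $\lambda+(\mathcal C\cap B(0,x))$, which has volume at least $x^K/C$. The second part of (P3) follows because $p$ is bounded above and away from zero on compact sets.

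\step{Step 3: Property (P4).}
Take $U_r:=\{g\le r\}$. The posterior at time $t$ is Gaussian. Its precision matrix is the prior precision plus the diagonal matrix of pull counts, so every eigenvalue of its covariance is at least $1/(C(1+t))$. Each $\Pi\mu$ therefore has a $c$-dimensional posterior density bounded by $C(1+t)^{c/2}$. Now apply \eqref{eq:tube}.\qed

\subsection{Proof of Lemma~\ref{lem:geom} in Model II}

\step{Step 1: Properties (P1) and (P2).}
The proof of Lemma~\ref{lem:list} gives $G(x)\sim\kappa(2x)^c$ at zero. On $\Theta$, the margin agrees with a positively homogeneous function, so its positive level sets are Lebesgue-null. Thus $G$ is continuous, and it equals one for large $x$. This gives (P1). It also makes $y\mapsto\log G(e^y)$ uniformly continuous, which is (P2).

\step{Step 2: Property (P3).}
The first part is immediate. For the second, let constants depend on $\varrho$. Each $W_s$ is a union of convex polytopes with nonempty interior, so $E:=W_s\cap B(\lambda,x)$ has volume at least $x^K/C$. The gap $\Gamma_1$ is $2$-Lipschitz. If $\Gamma_1(\lambda)\ge8x$, the density varies by a bounded factor on $B(\lambda,2x)\cap\Theta$, and the claim follows.

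Otherwise, $\Gamma_1\le12x$ on $B(\lambda,2x)$. The part of this ball where $\Gamma_1\le y$ has volume at most $Cyx^{K-1}$. Summing over dyadic $y$ gives $P_\nu(B(\lambda,2x))\le Cx^{K+c-1}$. The same volume bound shows that $\Gamma_1\ge x/C$ on at least half of $E$. Hence $P_\nu(E)\ge x^{K+c-1}/C$.

\step{Step 3: Property (P4).}
Choose $z$ with $z_1=z_2$, and $x_0\in(0,1]$, so that $B(z,2x_0)\subset\Theta$ and arms $1,2$ are the top two throughout that ball. Put $U_r:=B(z,x_0)\cap\{|\mu_1-\mu_2|\le r\}$. Then $P_\nu(U_r)\ge r^c/C$, and $g\le\Gamma_1/2\le r$ on $U_r$.

Set $x:=x_0/\sqrt{1+t}$. The posterior bound is trivial if $x\le4r$, so assume $x>4r$. Fix $\mu_2,\dots,\mu_K$ and regard the likelihood $\mathcal L$ and the prior density $p$ as functions of $\mu_1$. Arm 1 has been pulled at most $t$ times, so for $0\le y\le x$,
\[
\mathcal L(\mu_1+y)+\mathcal L(\mu_1-y)\ge2e^{-ty^2/2}\mathcal L(\mu_1)\ge\mathcal L(\mu_1).
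\]
If $\mu\in U_r$ and $y\in[x/2,x]$, both shifted instances have gap in $[x/4,2x]$. Their prior density is therefore at least $x^{c-1}/C$. Integrating over $y$ gives $\int\mathcal Lp\ge x^c\mathcal L(\mu_1)/C$ for every $\mu_1$ in the section of $U_r$. The integral of $p$ over that section is at most $Cr^c$. Thus the section carries a fraction at most $C(r/x)^c$ of $\int\mathcal Lp$. Integrating over the other coordinates proves (P4).\qed

\subsection{Endpoint Estimates for the Integral}

Put $\alpha_1:=(1+\alpha_0)/2$. By (P1),
\begin{equation}\label{eq:hbounds}
h_a\le Ca^{-2/c}\quad(0<a<1),\qquad h_a\ge a^{-2/c}/C\quad(0<a\le\alpha_1).
\end{equation}
Let $\varphi$ be either the constant $1$ or the function $1+\log_+(a/\delta)$. Integration over $[\eps,\eps\alpha_1/\alpha_0]$ and over $[\alpha_0,\alpha_1]$ gives
\begin{equation}\label{eq:ends}
\eps^{1-2/c}\varphi(\eps)+\varphi(1)\le C\int_\eps^1h_a\varphi(a)\,\dd a .
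\end{equation}
The integral on the right is $V_\nu(\eps)$ or $\I+V_\nu(\eps)$, respectively. In particular, multiplying its lower limit by $1\pm u$, or lowering its upper limit to $1-u$, changes it by a relative amount at most $Cu$ for small $u$.

\section{Proof of the Upper Bound}\label{app:upper}

We prove Theorem~\ref{thm:upper}. Steps 1--3 apply to every calibration. By (P1), $d_J^c\asymp\eps$, with constants independent of $\eta$.

\step{Step 1: Good Stages.}
Represent the stage-$j$ means as $\widehat\mu=\mu+\xi_j/\sqrt{n_j}$ and $\overline Y_i=\mu_i+\xi'_{j,i}/\sqrt{M_i}$. The vectors $\xi_j,\xi_j'$ are standard normal, independent of each other and of $\mu$, and generated in advance for every stage. Call stage $j$ \emph{good} if $|\xi_j|,|\xi_j'|<\chi(q_j)$, and \emph{bad} otherwise. It is bad with probability at most $2q_j$, independently of $\mu$ and of the other stages.

At a good stage, $\|\widehat\mu-\mu\|_\infty\le\eta d_j$. Thus confirmation is entered whenever $g(\mu)\ge(1+\eta)d_j$. If it is entered, then
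\begin{equation}\label{eq:good}
(1-\eta)d_j\le g(\mu)\le(1+\eta)g(\widehat\mu),
\end{equation}
and
\[
\inf_{\lambda\in W_s}\|\overline Y-\lambda\|_M\ge\sqrt n\,\big(g(\widehat\mu)-\eta d_j\big)-|\xi_j'|\ge\sqrt{\beta_j}-\chi(q_j)=\chi(p_j).
\]
So a confirmation at a good stage always ends the algorithm.

\step{Step 2: Feasibility.}
Let $\rho_j$ be the probability of reaching stage $j$, where stage $J+1$ is the terminal decision. By Step 1,
\[
\rho_{j+1}\le G((1+\eta)d_j)+2q_j\rho_j .
\]
We have $\rho_1=1\le d_0^c$ and $2\eta\le1/2$. Induction using (P1) and \eqref{eq:pq} gives
\begin{equation}\label{eq:reach}
\rho_j\le Cd_{j-1}^c,\qquad \rho_{J+1}\le(1-\sqrt\eta+C\eta)\eps .
\end{equation}
If stage $j$ returns $s$ with $\mu\in W_s$, then $|\xi_j'|=\|\overline Y-\mu\|_M\ge\chi(p_j)$. The total probability of such errors is at most
\[
\sum_j\rho_jp_j\le C\eta^2\delta\sum_j(d_J/d_{j-1})^\eta\le\frac{C\eta^2\delta}{2^\eta-1}\le C\eta\delta .
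\]
Including the terminal coin, the error probability is at most $(1-\sqrt\eta+C\eta)\delta$. The abstention probability is at most $(1-\sqrt\eta+C\eta)\alpha$. This proves (i) for small $\eta$.

\step{Step 3: A Cost Bound for Every Calibration.}
Let $N_j$ equal $n$ if stage $j$ is reached, is good and enters confirmation. Let $N_j=0$ otherwise. At most one $N_j$ is nonzero. Every confirmation at stage $j$ has $n\le C\beta_j/d_j^2$. Together with \eqref{eq:good} and \eqref{eq:reach}, this gives
\begin{equation}\label{eq:Nj}
N_j\le(1+C\eta)\frac{\beta_jH(\mu)}2\ind\{g(\mu)\ge(1-\eta)d_j\},\qquad
\E_\nu[N_j]\le C\frac{d_{j-1}^c}{d_j^2}\beta_j .
\end{equation}
Stage $j$ is reached and bad with probability at most $2q_j\rho_j\le C\eta d_j^c$. Rounding costs at most $2K\sum_j\rho_j\le C$. Adding screening, bad confirmations and good confirmations, we obtain
\begin{equation}\label{eq:cost}
\E_\nu[\tau]\le\frac C{\eta^2}\sum_j\frac{d_{j-1}^c}{d_j^2}\log\frac1{q_j}+C\eta\sum_jd_j^{c-2}\beta_j+\sum_j\E_\nu[N_j]+C .
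\end{equation}
Also, $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$, \eqref{eq:pq} and $d_J^c\asymp\eps$ imply
\begin{equation}\label{eq:beta}
\beta_j\le2(1+C\eta)\log_+\frac{d_{j-1}^c}\delta+C_\eta\log\frac1{q_j}.
\end{equation}

\step{Step 4: The Dyadic Calibration.}
Now $d_{j-1}\le4d_j$, and the numbers $d_j^c$ form a geometric sequence from order $\eps$ to order one. Comparing sums with integrals, by \eqref{eq:hbounds} and \eqref{eq:ends},
\[
1\le CV_\nu(\eps),\qquad\sum_jd_j^{c-2}\le CV_\nu(\eps),\qquad
\sum_jd_j^{c-2}\log_+\frac{d_{j-1}^c}\delta\le C(\I+V_\nu(\eps)).
\]
So all terms of \eqref{eq:cost} except the third total at most $C\eta\I+C_\eta V_\nu(\eps)$.

If $N_j>0$, then $d_{j-1}\le\min\{5g(\mu),d_0\}$, and (P1) gives $d_{j-1}^c\le CG(g(\mu))$. The variable $G(g(\mu))$ is uniform on $(0,1)$, and $H(\mu)=h_{G(g(\mu))}$ almost surely. By \eqref{eq:Nj} and \eqref{eq:beta},
\begin{equation}\label{eq:mainterm}
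\sum_j\E_\nu[N_j]\le\int_{a'}^1h_a\Big[(1+C\eta)\log_+\frac a\delta+C_\eta\Big]\dd a,\qquad a':=G((1-\eta)d_J).
\end{equation}
Property (P2) gives $a'=(1-o_\eta(1))\eps$. By \eqref{eq:ends}, the right side is at most $(1+o_\eta(1))\I+C_\eta V_\nu(\eps)$. This proves (ii).\qed

\section{Proof of the Lower Bound}\label{app:lower}

We prove Theorem~\ref{thm:lower}. Assume $\eta\le1/10$, and put $\theta:=\eta/6$, $A:=\sqrt{K/\theta}$ and $r:=r_a\le r_{1-\eta}$. Fix $\ell\ge0$ and let $T:=\lfloor h_a\ell\rfloor$, so that $r^2T/2\le\ell$. By (P3), choose $\varrho$, depending on $\eta$ but not on $a$, with
$P_\nu(g\le r,\ \|\mu\|_\infty>\varrho)\le\theta a$.
In Steps 1 and 2, fix an answer $s$ and an instance $\mu\in B(0,\varrho)$ with $g(\mu)\le r$.

\step{Step 1: A Local Mixture of Alternatives.}
Given $w\in\Delta_K$, put $w_i':=(1-\theta)w_i+\theta/K$. Since $W_s$ is closed and all $w_i'$ are positive, some $\lambda\in W_s$ has $\|\mu-\lambda\|_{w'}\le r$. This point lies in $B(\mu,Ar)$ and satisfies $\|\mu-\lambda\|_w^2\le r^2/(1-\theta)$.

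Apply the minimax theorem to $\Delta_K$ and the compact convex hull of the vectors $((\mu_i-\lambda_i)^2)_{i\le K}$ with $\lambda\in W_s\cap B(\mu,Ar)$. It gives finitely many such points $\lambda^k$, and probabilities $\pi_k$, with
\[
\sum_k\pi_k(\mu_i-\lambda_i^k)^2\le\frac{r^2}{1-\theta}\qquad\text{for every arm }i.
\]
Define the probability measure $Q:=\sum_k\pi_kP_\nu(\,\cdot\mid W_s\cap B(\lambda^k,\theta r))$ on $W_s$. By Minkowski's inequality,
\begin{equation}\label{eq:moment}
\int(\mu_i-\lambda_i)^2Q(\dd\lambda)\le\big((1-\theta)^{-1/2}+\theta\big)^2r^2\le(1+5\theta)r^2 .
\end{equation}
If $\lambda\in B(\lambda^k,\theta r)$, then $\|\lambda-\mu\|_\infty\le2Ar$ and $B(\lambda,2Ar)\subseteq B(\lambda^k,3Ar)$. Applying (P3) at $\lambda^k$ a total of $\lceil\log_2(3A/\theta)\rceil$ times gives
$P_\nu(B(\lambda^k,3Ar))\le C_\eta P_\nu(W_s\cap B(\lambda^k,\theta r))$.
All centers and radii involved are bounded in terms of $\eta$. Therefore
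\begin{equation}\label{eq:kernel}
\frac{\dd Q}{\dd P_\nu}(\lambda)\le C_\eta\,\mathsf k(\mu,\lambda),\qquad
\mathsf k(\mu,\lambda):=\frac{\ind\{\|\mu-\lambda\|_\infty\le2Ar\}}{P_\nu(B(\lambda,2Ar))}.
\end{equation}
Note that $\int\mathsf k(\mu,\lambda)P_\nu(\dd\mu)=1$ for $P_\nu$-almost every $\lambda$.

\step{Step 2: Change of Measure.}
The log-likelihood ratio of $\lambda$ to $\mu$ at time $t$ is
\[
\Lambda_t(\lambda)=\sum_{u\le t}\Big[(\lambda_{A_u}-\mu_{A_u})(X_u-\mu_{A_u})-\tfrac12(\lambda_{A_u}-\mu_{A_u})^2\Big].
\]
Put $v_i:=\int(\lambda_i-\mu_i)Q(\dd\lambda)$ and $S_t:=\sum_{u\le t}v_{A_u}(X_u-\mu_{A_u})$. Jensen's inequality and \eqref{eq:moment} give
\[
\int e^{\Lambda_t(\lambda)}Q(\dd\lambda)\ge\exp\big(S_t-(1+5\theta)\ell\big)\qquad(t\le T).
\]
Under $\Pp_\mu$, the process $S_t$ is a martingale with $\E_\mu[S_{\tau\wedge T}^2]\le(1+5\theta)r^2T\le3\ell$. With $y:=|\mathcal S|/\theta^2$, Chebyshev's inequality yields
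\[
\Pp_\mu(S_{\tau\wedge T}<-\theta\ell-y)\le\frac{3\ell}{(\theta\ell+y)^2}\le\frac3{4\theta y}\le\frac\theta{|\mathcal S|}.
\]
It follows that
\[
\int\Pp_\lambda(D=s,\tau\le T)\,Q(\dd\lambda)\ge e^{-(1+\eta)\ell-y}\Big[\Pp_\mu(D=s,\tau\le T)-\frac\theta{|\mathcal S|}\Big].
\]
Let $\operatorname{err}(\lambda)$ be the error probability at $\lambda$. The answer $s$ is wrong $Q$-almost surely, so \eqref{eq:kernel} gives
\[
\Pp_\mu(D=s,\tau\le T)\le\frac\theta{|\mathcal S|}+C_\eta e^{(1+\eta)\ell}\int\mathsf k(\mu,\lambda)\operatorname{err}(\lambda)P_\nu(\dd\lambda).
\]

\step{Step 3: Average over the Prior.}
The last bound no longer involves $Q$. Sum it over $s$ and integrate over $\{g\le r\}\cap B(0,\varrho)$. Since $\int\operatorname{err}\,\dd P_\nu\le\delta$, Tonelli's theorem gives
\[
\Pp_\nu(g\le r,\ D\ne?,\ \tau\le h_a\ell)\le2\theta a+C_\eta e^{(1+\eta)\ell}\delta .
\]
Take $\ell=(1-\eta)\log(a/\delta)-C_\eta'$. If this is negative, the event in \eqref{eq:quant} is empty. Otherwise $e^{(1+\eta)\ell}\delta\le ae^{-C'_\eta}$, and a large enough $C'_\eta$ proves (i).

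\step{Step 4: Integrate the Quantiles.}
By (i) and the abstention constraint, $\Pp_\nu(\tau>t_a)\ge(1-\eta)a-\alpha$. Every nonnegative random variable $X$ satisfies
\begin{equation}\label{eq:rearr}
\E[X]=\int_0^1\sup\{t:\Pp(X>t)\ge u\}\,\dd u .
\end{equation}
Substituting $u=(1-\eta)a-\alpha$ gives
$\E_\nu[\tau]\ge(1-\eta)\int_{\eps/(1-\eta)}^{1-\eta}t_a\,\dd a$.
By \eqref{eq:ends}, the two omitted end intervals contribute at most $C\eta(\I+V_\nu(\eps))$ to $\I$. This proves (ii).\qed

\section{Proofs of the Corollaries}\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:main}}

By Theorems~\ref{thm:upper} and~\ref{thm:lower}, $\T^\star\sim\I$ whenever $\I/V_\nu(\eps)\to\infty$. This ratio is the average of $\log(a/\delta)$ over $[\eps,1]$ with weight $h_a$. It is at least $\log(\eps/\delta)$, so it diverges if $\alpha/\delta\to\infty$. Passing to subsequences, it remains to treat bounded $\alpha/\delta$, for which $\eps\to0$.

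If $c\ge2$, then \eqref{eq:hbounds} shows that $[\eps,M\eps]$ carries a vanishing share of the weight for every fixed $M$. The ratio again diverges. If $c<2$, then \eqref{eq:hbounds} gives, for all budgets,
\begin{equation}\label{eq:order}
V_\nu(\eps)\asymp\eps^{1-2/c},\qquad\I\asymp\eps^{1-2/c}[1+\log(\eps/\delta)].
\end{equation}
Theorem~\ref{thm:upper} then gives $\T^\star=O(\I)$. For the converse, fix $\eta$ and use \eqref{eq:quant} at $a=M\eps$, where the constant $M\ge4$ is large enough that $t_a\ge h_a$. We get $\E_\nu[\tau]\ge h_a((1-\eta)a-\alpha)\ge\eps^{1-2/c}/C$. This has order $\I$ when $\alpha/\delta$ is bounded.

It remains to evaluate $\I$. For fixed $\alpha>0$, or for $c>2$, write $\log(a/\delta)=L+\log a$. The integral of $h_a|\log a|$ stays bounded, which gives the stated limits. For $c\le2$ and $\eps\to0$, the part of $\I$ above any fixed $a$ is $O(L)=o(\I)$. We may therefore replace $h_a$ by its equivalent \eqref{eq:ha} and integrate.\qed

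\subsection{Proof of Corollary~\ref{cor:pair}}

\step{Step 1: Upper Bound.}
Fix $\theta\in(0,1/2)$. Run a $((1-\theta)\delta,\alpha)$-feasible BAI policy. If it abstains, run a $(\theta\delta,0)$-feasible $2$-shortlist policy on fresh samples. This shows that
\[
\T^{\mathrm{pair}}(\delta,\alpha)\le\T_1^\star((1-\theta)\delta,\alpha)+(4\kappa_2+o(1))L^2 .
\]
Randomizing between two policies gives
\[
\T_1^\star((1-\theta)\delta,\alpha)\le(1-2\theta)\T_1^\star(\delta,\alpha)+2\theta\,\T_1^\star(\delta/2,\alpha).
\]
By Corollary~\ref{cor:main} and \eqref{eq:order}, this is at most $(1+C\theta)\T_1^\star(\delta,\alpha)$. Now let $\theta\downarrow0$.

\step{Step 2: Lower Bound.}
A feasible policy becomes a BAI policy if pairs are read as abstentions. It becomes a $2$-shortlist policy if singletons are padded. So each of $\T_1^\star(\delta,\alpha)$ and $\T_2^\star(\delta,0)$ is a lower bound. Passing to subsequences, we need only consider $\T_1^\star\asymp L^2$. By \eqref{eq:order}, this forces $\eps\ge L^{-2}/C$. Hence $\log(\eps/\delta)\sim L$ and $\alpha\asymp1/L$, and so $\T_1^\star\sim8\kappa_1^2L/\alpha$.

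We show that the two costs are paid on disjoint sets of instances. Fix $\eta$, and let $U:=\{\Gamma_2\le x\}$. A union bound over ordered triples gives $P_\nu(\Gamma_1\le y,\ \Gamma_2\le x)\le Cxy$. By \eqref{eq:sandwich} and (P1), we can therefore fix $x>0$ so small that, for the task $m=1$, we have $P_\nu(\{g\le r_a\}\cap U)\le\eta a$ for all $a\le1/2$. Then \eqref{eq:quant} gives $\Pp_\nu(\tau\ind_{U^c}>t_a)\ge(1-2\eta)a-\alpha$. By \eqref{eq:rearr},
\[
\E_\nu[\tau\ind_{U^c}]\ge(1-2\eta)\int_{\eps/(1-2\eta)}^{1/2}t_a\,\dd a\ge(1-C\eta-o(1))\frac{8\kappa_1^2L}\alpha .
\]
For the task $m=2$, \eqref{eq:sandwich} gives a constant $a_x\in(0,1/2)$ such that $\{g\le r_a\}\subseteq U$ for $a\le a_x$. With $t_a$ now referring to that task,
\[
\E_\nu[\tau\ind_U]\ge(1-\eta)\int_\delta^{a_x}t_a\,\dd a\ge(1-C\eta-o(1))\,4\kappa_2L^2 .
\]
Add the two bounds and let $\eta\downarrow0$. Finally, \eqref{eq:order} shows that $\T_1^\star/L^2\to\infty$ exactly when $\alpha L\to0$.\qed

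\section{Proof of the Batch Complexity}\label{app:batch}

We prove Theorem~\ref{thm:batch}. By Corollary~\ref{cor:main} and \eqref{eq:hbounds}, $\T^\star(\delta,0)$ has order $\delta^{1-2/c}$, $L^2$ or $L$ when $c<2$, $c=2$ or $c>2$, respectively.

\subsection{The Lower Bounds in (i) and (ii)}

\step{Step 1: Reduction to a Deterministic Schedule.}
By (P1) and (P4), fix $\eta$ so small that $\eta G(r)\le P_\nu(U_r)/2$ for all small $r$. Take $a=M\delta$, with $M$ a constant large enough that $t_a\ge h_a$. Put $r:=r_a$ and $N:=h_a\asymp\delta^{-2/c}$. By \eqref{eq:quant},
\[
\Pp_\nu(\mu\in U_r,\ \tau>N)\ge P_\nu(U_r)/2\ge r^c/C .
\]
Set $x_k:=1+T_k$. Both $x_k$ and $x_{k-1}$ are $\mathcal F_{T_{k-1}}$-measurable. Property (P4) holds at every time, and hence at $T_{k-1}$. Therefore
\[
\E_\nu\Big[\ind\{\mu\in U_r\}\sum_{k=1}^R\frac{x_k-x_{k-1}}{x_{k-1}^{c/2}}\Big]\le Cr^c\sum_{k=1}^R\E_\nu[x_k-x_{k-1}]=Cr^c\,\E_\nu[\tau].
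\]
Replacing each $x_k$ by $\min\{x_k,N\}$ cannot increase the sum on the left. Thus, with $C$ independent of $R$,
\[
\T^{(R)}(\delta)\ge\Phi/C,\qquad
\Phi:=\min_{1=x_0\le\dots\le x_R=N}\ \sum_{k=1}^R\frac{x_k-x_{k-1}}{x_{k-1}^{c/2}} .
\]

\step{Step 2: The Cost of a Schedule.}
A minimizing schedule satisfies
$x_k\le x_{k-1}+\Phi x_{k-1}^{c/2}\le(\Phi+N^{(1-c/2)_+})x_{k-1}^{c/2}$.
Iterating this inequality gives
\begin{equation}\label{eq:Phi}
\Phi+N^{(1-c/2)_+}\ge N^{c\gamma_R/2}.
\end{equation}
For fixed $R$ we have $c\gamma_R/2>(1-c/2)_+$. This proves the lower bound in (i).

Now suppose that $R\le(1-\theta)R^\star(\delta)$.
\begin{itemize}
\item If $c<2$, then $(c/2)^R\ge L^{\theta-1}$, so $c\gamma_R/2=(1-c/2)/(1-(c/2)^R)\ge(1-c/2)(1+L^{\theta-1})$. By \eqref{eq:Phi}, $\Phi/N^{1-c/2}\to\infty$.
\item If $c>2$, then $\gamma_R\ge L^{\theta-1}/C$. By \eqref{eq:Phi}, $\Phi\ge\exp(L^\theta/C)-1$, so $\Phi/L\to\infty$.
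\item If $c=2$, the arithmetic--geometric mean inequality gives $\Phi\ge R(N^{1/R}-1)$, which is nonincreasing in $R$. Hence $\Phi\ge L^{1+1/(1-\theta)-o(1)}$, so $\Phi/L^2\to\infty$.
\end{itemize}
This proves (ii).

\subsection{The Upper Bound in (i)}

Here constants may depend on $R$. Let $\delta_k:=2^k\delta/M$, where $M$ is a large constant. For each $k\ge1$ with $\delta_k\le1$, we run a \emph{track}. The tracks run in parallel on separate samples.

Track $k$ uses the schedule $x_0=1$ and $x_i=\delta_k^{-\gamma_R}x_{i-1}^{c/2}$, so that $x_R=\delta_k^{-2/c}$. In batch $i$, it pulls each arm $n=\lceil kx_i\rceil$ times and forms $\widehat\mu=\mu+\xi/\sqrt n$ from that batch. It stops with an answer $s$ if the Euclidean distance from $\widehat\mu$ to $W_s$ is at least $\chi(4^{-k})/\sqrt n$. If it has not stopped after batch $R$, it abstains.

At every $\mu$, the track returns a wrong answer with probability at most $R4^{-k}$. If it does not stop in batch $i$, then $g(\mu)\le(\chi(4^{-k})+|\xi|)/\sqrt n$. By (P1) and the independence of $\xi$ and $\mu$, this has probability at most $Cx_i^{-c/2}$. Hence the track abstains with probability at most $C\delta_k$. Its expected cost is at most $Ck\sum_ix_ix_{i-1}^{-c/2}\le Ck\delta_k^{-\gamma_R}$, and these costs sum to $O(\delta^{-\gamma_R})$.

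Return the answer of the highest track that does not abstain, or an arbitrary answer if all abstain. Using track $k$ requires that track $k+1$ abstains or does not exist. In either case that event has probability at most $C\delta_{k+1}$. The tracks are independent given $\mu$, so the error probability is at most
\[
C\delta_1+\sum_kR4^{-k}\,C\delta_{k+1}\le C\delta/M .
\]
This is at most $\delta$ for large $M$, which proves (i).

\subsection{The Upper Bound in (iii)}

Choose $\alpha_0$ so small that $\bar d=1$, and fix $\eta\le\eta_0$. Run \textsc{Repeated Screen-and-Confirm} with budgets $(\delta/2,0)$, so that $e_0^c\asymp\delta$. We use sparse grids and allowances
\[
q_j=\eta(d_j/d_{j-1})^ce^{-y_j},\qquad y_j\ge0 .
\]
The algorithm uses at most $J$ screening batches, one confirmation at a good stage, and one confirmation per bad stage. In each case below we find an integer $B=o(R^\star(\delta))$ such that $B$ or more stages are bad with probability at most $\delta/2$. Truncating the algorithm after $J+B$ batches, with an arbitrary answer if necessary, then preserves $(\delta,0)$-feasibility and does not increase the cost. If all $y_j$ equal $y$, independence bounds the probability in question by $(2Je^{-y})^B$. Throughout, $\delta$ is small in terms of $\eta$.

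\step{Case $c=2$.}
Take $e_{k+1}=e_k\sqrt L/\log^2L$ and $y_j=\log^2L$. Then $J\sim L/\log L$, and $B=\lceil2L/\log^2L\rceil$ suffices.

The first sum in \eqref{eq:cost} is $O(JL/\log^2L)$, and the second is $O(JL)$. Both are $o(L^2)$. If $N_j>0$, then $d_{j-1}^2\le CL\,G(g(\mu))$. So \eqref{eq:mainterm} holds with $C_\eta\log^2L$ in place of $C_\eta$. Since $a'\ge\delta/C$, we have $\int_{a'}^1h_a\,\dd a=O(L)$. The total cost is at most $(1+C\eta)\I(\delta,0)+o(L^2)$.

\step{Case $c>2$.}
Fix $b\in(1,c/2)$. Take $e_{k+1}=2e_k^{1/b}$ and $y_j=L/\sqrt{\log L}$. Then $J\le\log L/\log b+O(1)$, and $B=\lceil2\sqrt{\log L}\rceil$ suffices.

We have $d_{j-1}^c/d_j^2\le Cd_j^{c/b-2}$, where the exponent is positive. The $d_j$ decrease at least geometrically, so the first sum in \eqref{eq:cost} is $o(L)$. Since $\beta_j\le CL$, the second term is at most $C\eta L$. By the second bound in \eqref{eq:Nj}, the stages with $d_j<1/L$ contribute $o(L)$ to $\sum_j\E_\nu[N_j]$. At the other stages $\log(1/q_j)=o(L)$, so \eqref{eq:beta} gives $\beta_j\le2(1+C\eta)L$. By the first bound in \eqref{eq:Nj}, they contribute at most $(1+C\eta)\E_\nu[H]L$. The total cost is at most $(1+C\eta)\I(\delta,0)+o(L)$.

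\step{Case $c<2$.}
Fix $b\in(1,2/c)$ and put $\sigma:=2-cb>0$. Take $e_k=e_0\exp(u_k)$, where $u_0=0$ and $u_{k+1}=bu_k+\log2$. Then $u_k\ge b^{k-1}\log2$ for $k\ge1$, so $J\le\log L/\log b+O(1)$.

At the stage with $d_j=e_k$, take $y_j=\exp(\sigma u_k/2)$. All but $O(\log\log L)$ stages have $y_j\ge2L$, and the probability that any of those is bad is at most $2J\delta^2$. So $B=O(\log\log L)$ suffices. Moreover,
\[
d_{j-1}^c/d_j^2\le Ce_0^{c-2}\exp(-\sigma u_k),\qquad\beta_j\le C_\eta(1+u_k+y_j).
\]
By \eqref{eq:cost} and the second bound in \eqref{eq:Nj}, the cost is at most
\[
C+C_\eta\sum_j\frac{d_{j-1}^c}{d_j^2}\beta_j=O(e_0^{c-2})=O(\delta^{1-2/c}).
\]

In the last two cases, choose $b$ close enough to its upper limit. Then $J+B\le(1+\theta)R^\star(\delta)$ for small $\delta$ in all three cases. Letting $\eta\downarrow0$ when $c\ge2$ completes the proof of (iii).\qed

\end{document}
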